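# NONSUMMABLE TOLERANCES IN NONMONOTONE GRADIENT SAMPLING: A SHARP THRESHOLD FOR TAME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient sampling method of Helou, Santos and Simões perturbs its search direction at random and relaxes the Armijo inequality by a tolerance $\Delta_k$. Its convergence theorem requires summable tolerances and at least $n+1$ sampled gradients per iteration. We weaken both requirements for locally Lipschitz tame (for instance, semialgebraic) functions, when the scaling matrices are multiples of the identity and the iterates or the sublevel sets are bounded. In this setting, with $n+1$ or more samples, all cluster points are almost surely stationary as soon as $\Delta_k\ln k\to0$. For nonincreasing deterministic tolerances and $n\ge2$, this condition is also necessary. If, in addition, $\sum\Delta_k=\infty$ and the sampling radii are forced to be $o(1/\ln k)$, any number of samples suffices. For arbitrary locally Lipschitz functions and general scaling matrices we prove a more limited extension, in which the tolerance is tied to the sampling radius and to the best value found.

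**Key words.** nonsmooth optimization, gradient sampling, nonmonotone line search, tame functions, sample size

**AMS subject classifications.** 65K10, 90C26

## 1. Introduction.

Gradient sampling (GS) minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ by a line search opposite to the shortest vector in the convex hull of gradients drawn near the current point. It was analyzed by Burke, Lewis and Overton [6] and by Kiwiel [22], and it is surveyed in [5]. When the sample describes $f$ poorly, the accepted step may be extremely short.

Helou, Santos and Simões [20, 21] proposed two changes. A random perturbation of the direction makes the differentiability test unnecessary, and a tolerance $\Delta_k$ in the Armijo inequality prevents tiny steps. By [20, Theorem 3.2], if $m\ge n+1$ points are sampled and $\sum\Delta_k<\infty$, then almost surely either $f(x_k)\to-\infty$ or all cluster points are stationary. There $f$ is continuously differentiable on an open dense set, which should be taken of full measure (see [5]). However, the step guaranteed by the tolerance is only of order $\Delta_k$, so summability makes this protection fade quickly.

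Nonsummable tolerances have been studied for smooth functions [19] and for a subgradient method on convex functions [17]. We know of no such result giving exact stationarity for GS. The recent work [2] treats noisy evaluations and obtains stationarity up to the noise level. As for the sample size, the methods of [11, 12, 14] compute few new gradients at a time, but they store or aggregate earlier ones.

This study proves three results about the method of [20].

1. Let $f$ be tame, let the scaling matrices be multiples of the identity, and let the iterates or the sublevel sets be bounded. Then summability can be replaced by
$$\Delta_k\ln k\to0. \tag{1.1}$$
If also $\sum\Delta_k=\infty$ and the radii are capped by a sequence that is $o(1/\ln k)$, the requirement $m\ge n+1$ disappears, although no gradient is kept between iterations (Theorem 3.1).
2. For $n\ge2$ and nonincreasing deterministic tolerances, (1.1) is necessary, even on convex semialgebraic functions (Proposition 4.1).
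3. For every locally Lipschitz $f$, with $m\ge n+1$ and the general matrices of [20], the original conclusion holds under a condition weaker than summability. It lets the method exceed its best value by an amount that is small compared with the sampling radius and with $1/\ln k$ (Theorem 3.2).

A condition like (1.1) is classical for the step sizes of stochastic approximation [1], and subgradient methods with prescribed steps are well understood on tame functions [7, 13, 23]. Those results do not apply here, for two reasons. The line search sees the perturbation before it selects the step, so the noise is biased. Moreover, the accepted steps may be much longer than $\Delta_k$. We show by a reflection argument that the bias is favorable, and we handle steps of all lengths by averaging Lyapunov functions over several scales.

Section 2 states the algorithm and its elementary properties. Section 3 contains the convergence analysis, Section 4 gives the examples that establish sharpness, and Section 5 concludes. Our notation is the following:

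- $\operatorname{co}\mathcal X$ denotes the convex hull of $\mathcal X$;
- $\|\cdot\|$ denotes the Euclidean norm and $\mathcal B(x,r)$ the closed ball;
- $t_+:=\max\{t,0\}$;
- $\mathcal P$ and $\mathbb E$ denote probability and expectation.

## 2. Basic Concepts.

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $\mathcal D$ is the set of points where it is differentiable. By Rademacher's theorem, $\mathcal D$ has full measure.

**Definition 2.1 (Subdifferentials, stationary point)** *The Clarke and Goldstein subdifferentials are*
$$\partial f(x):=\operatorname{co}\{\lim\nabla f(y_j)\mid y_j\to x,\ y_j\in\mathcal D\},\qquad \partial_\epsilon f(x):=\operatorname{co}\partial f(\mathcal B(x,\epsilon)).$$
*The point $x$ is stationary if $0\in\partial f(x)$.*

Both maps are locally bounded and have closed graphs and convex values.

**Definition 2.2 (Tame function)** *The function $f$ is tame if its restrictions to balls are definable in an o-minimal expansion of the real field* [15].

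Semialgebraic functions and finite maxima of analytic functions are tame. Besides definable choice and $C^1$ cell decomposition [15], we use two facts about a tame locally Lipschitz function. The cited results apply after composing $f$ with the projection onto a large ball.

- **(T1)** For each absolutely continuous curve $y$ and almost every $t$, one has $(f\circ y)'(t)=w^Ty'(t)$ for all $w\in\partial f(y(t))$ [13, Theorem 5.8].
- **(T2)** On the stationary points of any bounded set, $f$ takes finitely many values [4, Corollary 9].

The following method is the model algorithm of [20] with its Step 4b, except that we allow any $m\ge0$.

> **Step 0.** Take $x_0\in\mathcal D$, an integer $m\ge0$, numbers $\epsilon_0,\nu_0,\vartheta>0$ and $\theta_\epsilon,\theta_\nu,\gamma,\beta,c\in(0,1)$. Put $k=0$.
>
> **Step 1.** Draw $x_{k1},\dots,x_{km}$ independently and uniformly from $\mathcal B(x_k,\epsilon_k)$.
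>
> **Step 2.** Let $u_k$ minimize $u^TH_k^{-1}u$ over $\operatorname{co}\{\nabla f(x_k),\nabla f(x_{k1}),\dots,\nabla f(x_{km})\}$. Put $g_k=H_k^{-1}u_k$ and $q_k=g_k^TH_kg_k$.
>
> **Step 3.** If $\min\{\|g_k\|,\sqrt{q_k}\}<\nu_k$, the iteration is *null*: put $x_{k+1}=x_k$, $\epsilon_{k+1}=\theta_\epsilon\epsilon_k$, $\nu_{k+1}=\theta_\nu\nu_k$ and go to Step 5.
>
> **Step 4.** Pick $\alpha_k\in\{1,\vartheta/\|g_k\|\}$. Then draw $\xi_k$ uniformly from $\mathcal B(0,r_k)$, where $r_k=c\,\nabla f(x_k)^Tg_k/\|\nabla f(x_k)\|$. Call $s\in\{\alpha_k,\alpha_k\gamma,\alpha_k\gamma^2,\dots\}$ *acceptable* if
> $$f(x_k-s(g_k+\xi_k))\le f(x_k)-\beta sq_k+\Delta_k. \tag{2.1}$$
> Let $s_k$ be the largest acceptable step. Put $x_{k+1}=x_k-s_k(g_k+\xi_k)$, $\epsilon_{k+1}=\epsilon_k$, $\nu_{k+1}=\nu_k$.
>
> **Step 5.** Increase $k$ by one and return to Step 1.

Algorithm 2.1: Nonmonotone gradient sampling with a perturbed direction

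We also consider a variant with *capped radii*. It replaces $\epsilon_k$ by $\min\{\epsilon_k,\bar\epsilon_k\}$ before Step 1, where $\bar\epsilon_k>0$ is deterministic and $\bar\epsilon_k\ln k\to0$. The radii are not capped unless we say so. For $m=0$ the cap has no effect on the iterates.

Let $\mathcal F_k$ be the information available before Step 1 of iteration $k$, and $\mathcal F_k'$ the information available just before $\xi_k$ is drawn. The next assumption is always in force.

**Assumption 2.1** *The symmetric matrix $H_k$ and the tolerance $\Delta_k$ are $\mathcal F_k$-measurable. There are constants $\underline\varsigma,\overline\varsigma>0$ with $\underline\varsigma\|d\|^2\le d^TH_kd\le\overline\varsigma\|d\|^2$ for all $d$ and $k$. Moreover, $\Delta_k>0$; if $\beta+c<1$, the value $\Delta_k=0$ is also allowed.*

Given a compact set $K$, the sampled and trial points of all iterations with $x_k\in K$ lie in a bounded set. We fix a ball $W$ that contains this set and $K+\mathcal B(0,3)$, a Lipschitz constant $L>0$ of $f$ on $W+\mathcal B(0,2)$, and $G:=L/\underline\varsigma$. Thus $\|u_k\|\le L$ and $\|g_k\|\le G$ whenever $x_k\in K$. We write $\ell_k:=\|x_{k+1}-x_k\|$.

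**Lemma 2.1** *The algorithm is almost surely well defined. In each nonnull iteration,*
$$(1-c)s_k\|g_k\|\le\ell_k\le2s_k\|g_k\|,\qquad f(x_{k+1})\le f(x_k)-\tfrac12\beta\underline\varsigma\|g_k\|\ell_k+\Delta_k. \tag{2.2}$$
*If also $x_k\in K$, then*
$$s_k\ge\min\{\alpha_k,\ \gamma\Delta_k/(3L\|g_k\|)\}. \tag{2.3}$$

*Proof.* The optimality of $u_k$ gives $w^Tg_k\ge q_k\ge\underline\varsigma\|g_k\|^2$ for every $w$ in the hull of Step 2. Hence, in a nonnull iteration,
$$0<cq_k/\|\nabla f(x_k)\|\le r_k\le c\|g_k\|. \tag{2.4}$$
Together with (2.1), this yields (2.2).

A step $s$ raises $f$ by at most $2Ls\|g_k\|$, and $q_k\le L\|g_k\|$. So (2.1) holds when $3Ls\|g_k\|\le\Delta_k$. This proves (2.3) and, for $\Delta_k>0$, that all small steps are acceptable. The latter also holds if $\Delta_k=0$ and $\beta+c<1$, since then $\nabla f(x_k)^T(g_k+\xi_k)\ge(1-c)q_k>\beta q_k$.

Finally, each of the countably many sampled and trial points has a conditional density, so it lies in $\mathcal D$ almost surely. □

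We call a compact set $K$ *noncritical* if it contains no stationary point. In that case there are $\rho\in(0,L]$ and $\bar r\in(0,1]$ such that
$$\operatorname{dist}(0,\partial_{\bar r}f(x))\ge\rho\quad\text{for all }x\in K_1:=K+\mathcal B(0,\bar r). \tag{2.5}$$
Otherwise, compactness and the upper semicontinuity of $\partial f$ would produce a stationary point in $K$. Put $\sigma:=\rho/\overline\varsigma$ and $\nu_*:=\sigma\min\{1,\sqrt{\underline\varsigma}\}$. Since $u_k\in\partial_{\epsilon_k}f(x_k)$,
$$x_k\in K,\ \epsilon_k\le\bar r\ \Longrightarrow\ \|g_k\|\ge\sigma,\ \text{and iteration $k$ is nonnull if }\nu_k\le\nu_*. \tag{2.6}$$

## 3. Convergence without Summability.

When $\sum\Delta_k=\infty$, summing (2.2) gives no information. We will show instead that, late in the run, $f$ decreases in proportion to the distance traveled inside a noncritical set, up to an error that tends to zero. Subsection 3.1 prepares the case in which the radius is large compared with the tolerance, and Subsection 3.2 the opposite case.

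### 3.1. Steps as Long as the Sampling Radius.

The first lemma gives a probability of making a long step that does not depend on the radius. Its proof combines the sample compression argument of learning theory [18] with integration along a randomly perturbed segment, as in [14, Lemma 2.3].

**Lemma 3.1** *Let $m\ge n+1$, let $K$ be compact and let $\sigma>0$. There are $p,b>0$ such that, on $\{x_k\in K\}$,*
$$\mathcal P[\text{iteration $k$ is null, or }\|g_k\|<\sigma,\text{ or }\ell_k\ge b\epsilon_k\mid\mathcal F_k]\ge p.$$

*Proof.* We may assume $\sigma\le G$. We condition on $\mathcal F_k$ and drop the index from $x_k,\epsilon_k,H_k,g_k,q_k,\xi_k$. Define
$$r=\min\Big\{c,\frac{1-\beta}2\Big\}\frac{\underline\varsigma\sigma^2}L,\quad b_1=\min\Big\{\frac{\min\{1,\vartheta/G\}}{\epsilon_0},\frac\gamma{2G}\Big\},\quad\tau_0=\frac{(1-\beta)\underline\varsigma\sigma^2}{24LG},$$
and $\omega=\tau_0(\tau_0b_1r)^n\in(0,1)$. Choose $M>m$ with $\binom Mm(1-\omega)^{M-m}\le1/2$.

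For a finite family $Y$ of points of $\mathcal D$, let $u(Y)$ be the vector that Step 2 would compute from the sample $Y$, and let
$$E(Y)=\{y\in\mathcal B(x,\epsilon)\mid y\notin\mathcal D\ \text{ or }\ \nabla f(y)^TH^{-1}u(Y)<u(Y)^TH^{-1}u(Y)\}.$$
Call $Y$ *good* if $E(Y)$ occupies at most a fraction $\omega$ of the volume of $\mathcal B(x,\epsilon)$.

Consider $M$ independent uniform points of this ball. By Carathéodory's theorem, some subfamily $Y$ of size $m$ yields the same vector $u$ as the whole family. None of the $M$ points then lies in $E(Y)$. On the other hand, for a fixed set of $m$ indices, the probability that the subfamily is not good while the other points all miss its set $E$ is at most $(1-\omega)^{M-m}$. Hence some subfamily of size $m$ is good with probability at least $1/2$. By the union bound, the actual sample is good with probability at least $p_1:=1/\big(2\binom Mm\big)$.

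Fix a good sample, with set $E$, for which the iteration is nonnull and $\|g\|\ge\sigma$. By (2.4), $r\le r_k\le G$. So $\|\xi\|\le r$ with probability at least $(r/G)^n$, and we condition on this event. Let $s$ be the largest number $\alpha_k\gamma^i$ not exceeding $\epsilon/(2G)$. Then $s\ge b_1\epsilon$.

For $\tau\in(0,1]$, the point $y_\tau=x-\tau s(g+\xi)$ is uniform on a ball of radius $\tau sr$ inside $\mathcal B(x,\epsilon)$. Thus $\mathcal P[y_\tau\in E]\le\omega(\tau b_1r)^{-n}$, which is at most $\tau_0$ for $\tau\ge\tau_0$. The measure $\Phi$ of $\{\tau\in[0,1]\mid y_\tau\in E\}$ therefore has mean at most $2\tau_0$, and $\Phi\le4\tau_0$ with probability at least $1/2$.

When $y_\tau\notin E$, the derivative of $\tau\mapsto f(y_\tau)$ is at most $-s(q-Lr)\le-s(1+\beta)q/2$. Elsewhere it is at most $2LGs$, wherever it exists. Since $\underline\varsigma\sigma^2\le q\le LG$, the bound $\Phi\le4\tau_0$ implies
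$$f(y_1)-f(x)\le-\tfrac12(1+\beta)sq+3LGs\Phi\le-\beta sq.$$
Then $s$ is acceptable, and $\ell_k\ge(1-c)\sigma b_1\epsilon$ by (2.2). We take $b=(1-c)\sigma b_1$ and $p=p_1(r/G)^n/2$. □

It follows that any vanishing tolerance lets the radius shrink.

**Lemma 3.2** *Let $m\ge n+1$. Almost surely, if $\Delta_k\to0$ and some cluster point $\bar x$ satisfies $f(\bar x)=\liminf f(x_k)$, then infinitely many iterations are null, and hence $\epsilon_k,\nu_k\to0$.*

*Proof.* Consider runs with exactly $j$ null iterations, so that eventually $\epsilon_k=\epsilon:=\theta_\epsilon^j\epsilon_0$ and $\|g_k\|\ge\nu:=\theta_\nu^j\nu_0$. Fix an integer $R$ and a rational $\lambda$. Take $b$ from Lemma 3.1 for $K=\mathcal B(0,R)$ and $\sigma=\nu$, and put $\eta=\beta\underline\varsigma\nu b\epsilon/2$.

Suppose that $x_k\in K$ and $f(x_k)<\lambda$ for infinitely many $k$. By the conditional Borel–Cantelli lemma, almost surely $\ell_k\ge b\epsilon$ for infinitely many of them. Then (2.2) and $\Delta_k\to0$ give $\liminf f(x_k)\le\lambda-\eta$.

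This holds simultaneously for the countably many triples $(j,R,\lambda)$. Taking $R>\|\bar x\|$ and $f(\bar x)<\lambda<f(\bar x)+\eta$ gives a contradiction. □

### 3.2. Smooth Lyapunov Functions.

In this subsection $f$ is tame. Such functions are semismooth [3]. We need a version of this property that is uniform in the base point, and we obtain it by choosing the scale.

**Lemma 3.3** *Let $K$ be compact and $\eta>0$. There is $A_0\ge4$ such that, for all $x\in K$ and $\lambda\in(0,1/A_0]$, some $r\in[\lambda,A_0\lambda/4]$ satisfies*
$$|f(y)-f(x)-w^T(y-x)|\le\eta\|y-x\|\quad\text{whenever }r\le\|y-x\|\le4r,\ w\in\partial f(y). \tag{3.1}$$

*Proof.* We may assume that $K$ is a ball. Call $t\in(0,1]$ *bad for $x$* if there are a unit vector $e$ and $w\in\partial f(x+te)$ with $|f(x+te)-f(x)-tw^Te|>\eta t$. The set of bad pairs $(x,t)$ is definable, so $e=e(x,t)$ can be chosen definably. Put $\varphi(x,t)=(f(x+te)-f(x))/t\in[-L,L]$.

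By cell decomposition there is $N$, independent of $x$, such that the bad set of $x$ is a union of at most $N$ points and open intervals, and on each interval $\varphi$ and the coordinates of $e$ are $C^1$ and monotone in $t$.

On such an interval $I$, apply (T1) to $t\mapsto x+te$. For almost every $t$ and all $w\in\partial f(x+te)$,
$$\varphi+t\varphi'=w^Te+tw^Te'.$$
Choosing the $w$ that makes $t$ bad, we get $\eta/t\le|\varphi'|+L\|e'\|$. By monotonicity,
$$\int_I\frac{dt}t\le\Lambda:=\frac{2L(n+1)}\eta.$$
So each of the $N$ pieces meets at most $\Lambda+2$ of the intervals $[4^j\lambda,4^{j+1}\lambda]$. If $J$ is an integer greater than $N(\Lambda+2)$, one of the intervals with $0\le j<J$ contains no bad number. Take $A_0=4^J$. □

Now let $K$ be noncritical, with $K_1$, $\rho$ and $\bar r$ as in (2.5). A *$\lambda$-curve* is an absolutely continuous map $z:[0,T]\to K_1$, $T\ge0$, with $-z'(t)\in\partial_\lambda f(z(t))$ for almost every $t$. The next proof monitors the distance to the starting point, a device from the analysis of generalized gradient methods (see [16]).

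**Lemma 3.4** *There are $\kappa_0,C_0>0$ and $\lambda_0\in(0,\bar r]$ such that every $\lambda$-curve with $0<\lambda\le\lambda_0$ satisfies*
$$f(z(T))+\kappa_0T\le f(z(0))+C_0\lambda.$$

*Proof.* Let $\eta=\rho/10$ and $A_1=2L/\eta$, and take $A_0$ from Lemma 3.3 for $K_1$ and $\eta$. Put $\lambda_0=\bar r/(A_0A_1)$, $\kappa_0=\eta\rho/3$ and $T_0=A_0A_1\lambda/\rho$.

Suppose that $T\ge T_0$. Write $x=z(0)$ and $R(t)=\|z(t)-x\|$, and choose $r\in[A_1\lambda,A_0A_1\lambda/4]$ satisfying (3.1). Then $\lambda\le r$, $4r\le\bar r$ and $2L\lambda\le\eta r$.

By (2.5), some unit vector $e$ has $e^Tw\ge\rho$ for all $w\in\partial_{\bar r}f(x)$. So $R(t)\ge\rho t$ as long as $R$ has not exceeded $3r$. Hence $R$ first reaches $3r$ at a time $t_2\le3r/\rho\le T_0$. Let $t_1$ be the last earlier time with $R=2r$. Note that $t_1\ge2r/L\ge2\lambda/L$.

For $t\in[t_1,t_2]$, $y\in\mathcal B(z(t),\lambda)$ and $w\in\partial f(y)$, inequality (3.1) gives
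$$w^T(z(t)-x)\ge f(y)-f(x)-4\eta r-L\lambda\ge f(z(t))-f(x)-5\eta r.$$
The resulting bound passes to convex combinations, and so holds for $w=-z'(t)$.

If $f(z(t))>f(x)-\eta r$ throughout $[t_1,t_2]$, then $RR'\le6\eta r$, and thus $R'\le3\eta$, almost everywhere on this interval. This would give $r\le3\eta t_2\le9r/10$, which is false. Therefore some $t\in[t_1,t_2]$ satisfies
$$f(z(t))\le f(x)-\eta r\le f(x)-\kappa_0t.$$

We restart from $z(t)$ until less than $T_0$ units of time remain, which happens after finitely many restarts. On the last piece, $f(z(t))+\kappa_0t$ grows by at most $(L^2+\kappa_0)T_0$. Take $C_0=(L^2+\kappa_0)A_0A_1/\rho$. □

We turn this estimate into a smooth function, following the pattern of converse Lyapunov theorems [9].

**Lemma 3.5** *There is $C_1>0$ such that, for each $\lambda\in(0,\lambda_0/3]$, some smooth $V_\lambda:\mathbb R^n\to\mathbb R$ satisfies*
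$$|V_\lambda-f|\le C_1\lambda,\quad\|\nabla V_\lambda\|\le C_1,\quad\|\nabla^2V_\lambda\|\le C_1/\lambda\quad\text{on }W, \tag{3.2}$$
$$\nabla V_\lambda(x)^Tw\ge\kappa_0\quad\text{for all }x\in K,\ w\in\partial_\lambda f(x). \tag{3.3}$$

*Proof.* For $x\in K_1$, let $U(x)$ be the supremum of $f(z(T))+\kappa_0T$ over all $3\lambda$-curves starting at $x$. Put $U=f$ outside $K_1$. By Lemma 3.4, $0\le U-f\le3C_0\lambda$ and the durations $T$ are bounded.

The curves are $L$-Lipschitz, and a uniform limit of $3\lambda$-curves is a $3\lambda$-curve, because $\partial_{3\lambda}f$ is locally bounded with closed graph and convex values [10, Chapter 4, Theorem 1.11]. So $U$ is upper semicontinuous on $K_1$, and hence measurable on $\mathbb R^n$.

Fix a smooth probability density $\psi$ supported in $\mathcal B(0,1)$. Put $\psi_\lambda=\lambda^{-n}\psi(\cdot/\lambda)$ and
$$V_\lambda=U*\psi_\lambda=f*\psi_\lambda+(U-f)*\psi_\lambda.$$
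The bounds (3.2) follow by placing one derivative on $f$ in the first term and all other derivatives on $\psi_\lambda$.

Let $x\in K$, $w\in\partial_\lambda f(x)$, $y\in\mathcal B(x,\lambda)$ and $0<\tau\le\lambda/L$. The segment $t\mapsto y-tw$, $t\in[0,\tau]$, stays in $\mathcal B(x,2\lambda)\subset K_1$, so it is a $3\lambda$-curve. Concatenating curves gives $U(y)\ge U(y-\tau w)+\kappa_0\tau$. Averaging over $y$, we get $V_\lambda(x)\ge V_\lambda(x-\tau w)+\kappa_0\tau$. Letting $\tau\to0$ proves (3.3). □

### 3.3. The Nonmonotone Line Search.

Although $\xi_k$ has mean zero, $s_k\xi_k$ need not. The next lemma determines the sign of this bias for a truncated search.

**Lemma 3.6** *Consider a nonnull iteration with $x_k\in K$. Let $0<S\le\lambda/(2G)$, and let $v\ne0$ be an $\mathcal F_k$-measurable vector with $v^Tw\ge0$ for all $w\in\partial_\lambda f(x_k)$. If $\tilde s$ is the largest acceptable step not exceeding $S$, then*
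$$\mathbb E[\tilde s\,v^T\xi_k\mid\mathcal F_k']\ge0.$$

*Proof.* Let $\xi\in\mathcal B(0,r_k)$ satisfy $v^T\xi\ge0$, and let $\xi'$ be its reflection in the hyperplane $v^\perp$. Then $\xi=\xi'+\tau v$ with $\tau\ge0$. For $s\le S$, both trial points lie in $\mathcal B(x_k,\lambda)$. By Lebourg's mean value theorem [8, Theorem 2.3.7], some $w\in\partial_\lambda f(x_k)$ satisfies
$$f(x_k-s(g_k+\xi))-f(x_k-s(g_k+\xi'))=-s\tau\,w^Tv\le0.$$
The right side of (2.1) does not depend on the perturbation, so $\tilde s(\xi)\ge\tilde s(\xi')$. Since the reflection preserves the law of $\xi_k$, the expectation in the statement equals that of $(\tilde s(\xi_k)-\tilde s(\xi_k'))(v^T\xi_k)_+$, which is nonnegative. □

We can now prove the main one-step estimate. For a function $V$ and positive numbers $\mu,\kappa,\chi$, put
$$Z_k(V,\mu):=\exp\Big\{\frac\chi\mu\big[V(x_{k+1})-V(x_k)+\kappa\ell_k-(\Delta_k-\mu)_+\big]\Big\}.$$

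**Lemma 3.7** *For each noncritical $K$ there are $\kappa,\chi,C,\mu_0>0$ and $A\ge1$ with the following properties.*

*i) Let $m\ge n+1$ and let $\mu>0$ be $\mathcal F_k$-measurable. Then $\mathbb E[Z_k(f,\mu)\mid\mathcal F_k]\le1$ on the event $\{x_k\in K,\ \nu_k\le\nu_*,\ A\mu\le\epsilon_k\le\bar r\}$.*

*ii) Let $f$ be tame, $H_k=h_kI$ for all $k$, and $m\ge0$. For each $\mu\in(0,\mu_0]$ there is a smooth function $V^\mu$, independent of $k$, such that $|V^\mu-f|\le C\mu$ on $W$ and $\mathbb E[Z_k(V^\mu,\mu)\mid\mathcal F_k]\le1$ on the event $\{x_k\in K,\ \epsilon_k\le\mu\}$.*

*Proof.* The inequalities persist when $\kappa$ is decreased and, by Jensen's inequality, when $\chi$ is decreased. So we may choose these constants separately in each part.

*i)* Let $\kappa=\beta\underline\varsigma\sigma/4$. By (2.6) and (2.2), the bracket in $Z_k$ is at most $\mu-\kappa\ell_k$. By (2.6) and Lemma 3.1, $\ell_k\ge bA\mu$ with conditional probability at least $p$. Take $\chi=p/2$ and $A\ge1$ with $e^{-\chi\kappa bA}\le1/2$. The expectation is then at most $e^{p/2}(1-p/2)\le1$.

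*ii)* Define
$$\kappa_1=\min\{\kappa_0/\overline\varsigma,\ \beta\underline\varsigma\sigma^2\},\qquad\delta=\min\{1/(2G),\ \kappa_1/(4C_1G^2)\}.$$
Choose $Q\ge2$ and an integer $J$ so large that
$$\frac{1+2C_1+C_1G\delta}{Q\delta}\le\frac{\kappa_1}2,\qquad\frac{\kappa_1/2+3C_1G}J\le\frac{\kappa_1}4.$$
Let $\mu_0=\lambda_0/(3Q^J)$ and $C=C_1Q^J$. For $j=1,\dots,J$, put $\lambda_j=Q^j\mu$ and $S_j=\delta\lambda_j$, and define
$$V^\mu=\frac1J\sum_{j=1}^JV_{\lambda_j}.$$

In a null iteration $Z_k\le1$, so consider a nonnull one. Write $s=s_k$, $\Delta'=(\Delta_k-\mu)_+$ and $v_j=\nabla V_{\lambda_j}(x_k)$. Since $u_k\in\partial_{\lambda_j}f(x_k)$ and $g_k=u_k/h_k$, (3.3) gives $v_j^Tg_k\ge\kappa_1$. By (2.1) and (2.6),
$$f(x_{k+1})-f(x_k)\le-\kappa_1s+\mu+\Delta'. \tag{3.4}$$

Let $\tilde s_j$ be the largest acceptable step not exceeding $S_j$, and let $N_j=-\tilde s_jv_j^T\xi_k$. Then $|N_j|\le C_1G\min\{s,S_j\}$, and $\mathbb E[N_j\mid\mathcal F_k']\le0$ by Lemma 3.6. We bound
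$$D_j:=V_{\lambda_j}(x_{k+1})-V_{\lambda_j}(x_k)-N_j$$
in three cases.

- If $s\le S_j$, then $\tilde s_j=s$, and Taylor's formula gives $D_j\le-\kappa_1s+2C_1G^2s^2/\lambda_j\le-\kappa_1s/2$.
- If $s\ge QS_j$, then (3.2) and (3.4) give $D_j\le-\kappa_1s+\Delta'+(1+2C_1+C_1G\delta)\lambda_j\le-\kappa_1s/2+\Delta'$.
- If $S_j<s<QS_j$, the gradient bound in (3.2) gives $D_j\le3C_1Gs$.

The third case occurs for at most one $j$. With $N=J^{-1}\sum_jN_j$, the choice of $J$ therefore yields
$$V^\mu(x_{k+1})-V^\mu(x_k)\le N-\kappa_1s/4+\Delta'.$$

Take $\kappa=\kappa_1/(16G)$, so that $\kappa\ell_k\le\kappa_1s/8$, and put $\bar s=\min\{s,S_J\}$. The bracket in $Z_k$ is at most $Y:=N-\kappa_1\bar s/8$, and $|Y|\le C_2\bar s$ with $C_2=C_1G+\kappa_1/8$.

Let $\chi=\kappa_1/(8C_2^2\delta Q^J)$ and $t=\chi/\mu$. Then $tC_2^2S_J=\kappa_1/8$ and $t|Y|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we find
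$$Z_k(V^\mu,\mu)\le1+tY+t^2C_2^2S_J\bar s=1+tN.$$
Taking conditional expectations completes the proof. □

We use two conditions on the tolerances, each understood to hold almost surely:
$$\sum_{k\ge2}\big(\Delta_k-a/\ln k\big)_+<\infty\quad\text{for every }a>0, \tag{3.5}$$
$$\sum_{k\ge2}\big(\Delta_k-a\min\{\epsilon_k,1/\ln k\}\big)_+<\infty\quad\text{for every }a>0. \tag{3.6}$$
Both hold for summable tolerances, and both imply $\Delta_k\to0$. Condition (3.5) also holds under (1.1).

For a noncritical $K$, with $\kappa$ from Lemma 3.7, we measure the failure of descent after iteration $k$ by
$$X_k:=\sup\Big\{f(x_l)-f(x_k)+\kappa\sum_{i=k}^{l-1}\ell_i\ \Big|\ l\ge k,\ x_k,\dots,x_{l-1}\in K\Big\}\ge0.$$

**Lemma 3.8** *Let $K$ be noncritical, and consider three settings:*

*a) $f$ is tame, $H_k=h_kI$, (3.5) holds and $m\ge n+1$;*

*b) $f$ is tame, $H_k=h_kI$, (3.5) holds and the radii are capped;*

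*c) (3.6) holds and $m\ge n+1$.*

*In b), $X_k\to0$ almost surely. In a) and c), $X_k\to0$ almost surely on the event $\{\epsilon_k,\nu_k\to0\}$.*

*Proof.* Fix $a\in(0,1/A]$. Consider $k$ so large that $Aa/\ln k\le\mu_0$ and, in b), $\bar\epsilon_k\le a/\ln k$. In a) and c) we work on the event $\{\epsilon_k\le\bar r,\ \nu_k\le\nu_*\}\in\mathcal F_k$. On this event, (2.6) shows that $\epsilon_i=\epsilon_k$ and $\nu_i=\nu_k$ whenever $x_k,\dots,x_i\in K$.

We make the following $\mathcal F_k$-measurable choice of $\mu$ and $V$.

- In a), if $\epsilon_k\ge Aa/\ln k$, take $\mu=a/\ln k$ and $V=f$. Otherwise take $\mu=Aa/\ln k$ and $V=V^\mu$.
- In b), take $\mu=a/\ln k$ and $V=V^\mu$.
- In c), take $\mu=a\min\{\epsilon_k,1/\ln k\}$ and $V=f$.

In each case, Lemma 3.7 applies at every $i\ge k$ with $x_k,\dots,x_i\in K$. So the product $\prod_{i=k}^{l-1}Z_i(V,\mu)$, stopped at the first $l\ge k$ with $x_l\notin K$, is a nonnegative supermartingale starting at one. By the maximal inequality, it reaches $k^2$ with probability at most $k^{-2}$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $k$.

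Let $T_k$ be the tail, from index $k$, of the series in (3.5), or of the series in (3.6) in setting c). Each term $(\Delta_i-\mu)_+$ in the stopped product is at most the corresponding term of that series. Also, $\mu\le Aa/\ln k$. Taking logarithms, we obtain for all large $k$
$$X_k\le\frac{2\mu\ln k}\chi+2C\mu+T_k\le\frac{2Aa}\chi+\frac{2CAa}{\ln k}+T_k.$$
Thus $\limsup X_k\le2Aa/\chi$. Now let $a\to0$ along a sequence. □

We are ready for the main result.

**Theorem 3.1** *Let $f$ be locally Lipschitz and tame, and let $\{x_k\}$ be generated by Algorithm 2.1 under Assumption 2.1, with $H_k=h_kI$. Suppose that (3.5) holds, as it does when $\Delta_k\ln k\to0$. Suppose also that either*

*i) $m\ge n+1$; or*

*ii) $m\ge0$ is arbitrary, the radii are capped, and $\sum\Delta_k=\infty$ almost surely.*

*Then the following holds with probability one. If $\{x_k\}$ is bounded or $f$ has bounded sublevel sets, then $\{f(x_k)\}$ has a limit in $[-\infty,+\infty]$. Whenever this limit exists, every cluster point of $\{x_k\}$ is stationary.*

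*Proof.* We discard the exceptional events of Lemmas 3.2 and 3.8 for all noncritical sets of two kinds: balls with rational center and radius, and sets $\mathcal B(0,R)\cap f^{-1}([a_1,a_2])$ with rational $R,a_1,a_2$. There are countably many such sets.

*Existence of the limit.* Suppose that $\liminf f(x_k)<a_3<\limsup f(x_k)$. By hypothesis, the iterates with $f(x_k)\le a_3$ lie in a ball $\mathcal B(0,R)$ with $R$ rational. So the lower limit is attained at a cluster point, and in case i) Lemma 3.2 gives $\epsilon_k,\nu_k\to0$.

By (T2), there are rationals $a_1,a_2$ with $\liminf f(x_k)<a_1<a_2<a_3$ such that $K=\mathcal B(0,R)\cap f^{-1}([a_1,a_2])$ is noncritical. The values pass from below $a_1$ to above $a_2$ infinitely often. In such a passage, let $l$ be the first index with $f(x_l)>a_2$, and let $k-1$ be the last earlier index with $f(x_{k-1})<a_1$. Then $x_k,\dots,x_{l-1}\in K$ and $f(x_k)\le a_1+\Delta_{k-1}$. Hence $X_k\ge a_2-a_1-\Delta_{k-1}$ for infinitely many $k$, contradicting Lemma 3.8.

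*Stationarity.* Suppose that the limit exists and that $\bar x$ is a nonstationary cluster point. Then $f(x_k)\to f(\bar x)$. In case i), Lemma 3.2 gives infinitely many null iterations and $\epsilon_k,\nu_k\to0$.

Choose a noncritical rational ball $K$ and $r>0$ with $\mathcal B(\bar x,2r)\subset K$. By Lemma 3.8, there is $k$ with $x_k\in\mathcal B(\bar x,r)$, $X_k<\kappa r/2$, and $|f(x_l)-f(x_k)|<\kappa r/2$ for all $l\ge k$. If $x_k,\dots,x_{l-1}\in K$, the definition of $X_k$ gives $\sum_{i=k}^{l-1}\ell_i<r$, so $x_l\in K$ too. By induction, the sequence stays in $K$ and $\sum\ell_i<\infty$.

If infinitely many iterations were null, then $\epsilon_i,\nu_i\to0$, and (2.6) would exclude null iterations for large $i$. So only finitely many are null, which is already a contradiction in case i). In case ii), the cap forces $\epsilon_i\to0$, and (2.2), (2.3) and (2.6) give
$$\ell_i\ge(1-c)\min\{\sigma,\ \vartheta,\ \gamma\Delta_i/(3L)\}$$
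for all large $i$. Since $\sum\Delta_i=\infty$, this contradicts $\sum\ell_i<\infty$. □

Setting c) of Lemma 3.8 uses neither tameness nor scalar matrices, and it leads to a result on the whole class.

**Theorem 3.2** *Let $f$ be locally Lipschitz, and let $\{x_k\}$ be generated by Algorithm 2.1 under Assumption 2.1, with $m\ge n+1$. Suppose that, almost surely,*
$$\Delta_k\le\delta_k+\Big(\min_{j\le k}f(x_j)+\eta_k-f(x_k)\Big)_+,$$
*where $\delta_k,\eta_k\ge0$, $\sum\delta_k<\infty$ and $\eta_k=o(\min\{\epsilon_k,1/\ln k\})$. Then, with probability one, either $f(x_k)\to-\infty$ or every cluster point of $\{x_k\}$ is stationary.*

*Proof.* For $i\ge k$ we have $f(x_{i+1})\le\max\{f(x_i),f(x_k)+\eta_i\}+\delta_i$. By induction,
$$f(x_l)\le f(x_k)+\sup_{i\ge k}\eta_i+\sum_{i\ge k}\delta_i\quad\text{for all }l\ge k.$$
So $\{f(x_k)\}$ has a limit in $[-\infty,+\infty)$. Since $\Delta_k\le\delta_k+\eta_k$, condition (3.6) holds. The stationarity argument for case i) of Theorem 3.1 now applies, with setting c) of Lemma 3.8 in place of setting a). □

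The choice $\eta_k=0$ recovers [20, Theorem 3.2].

**Observation on the step sizes.** On a bounded run, (2.3) shows that the backtracking factor $s_k/\alpha_k$ is at least $\min\{1,\gamma\Delta_k/(3L\max\{G,\vartheta\})\}$. For nonincreasing summable tolerances this guarantee is $o(1/k)$. Theorem 3.1 permits $\Delta_k=1/\ln^2(k+2)$. The factor is then at least a constant times $1/\ln^2k$, and the line search at iteration $k$ takes $O(\ln\ln k)$ function evaluations.

## 4. Sharpness of the Conditions.

In this section $n\ge2$, $H_k=I$, and the tolerances are deterministic. The parameters of Step 0 are arbitrary but fixed, and the radii may or may not be capped. Superscripts denote coordinates.

### 4.1. Tolerances that decrease too slowly.

The first example shows that runs of unlucky perturbations of length proportional to $\ln k$, which keep occurring, can move the iterates a fixed distance.

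**Proposition 4.1** *For every $m\ge0$ there is a convex semialgebraic $f$ with bounded sublevel sets and the following property. If $x_0\in\mathcal D$ and $\{\Delta_k\}$ is nonincreasing with $\limsup\Delta_k\ln k>0$, then almost surely $\{x_k\}$ is bounded and has a nonstationary cluster point.*

*Proof.* Let $\Gamma=\max\{4/c,\nu_0\}$, $L_0=\sqrt{1+(n-1)\Gamma^2}$ and $R=2\epsilon_0+4$. Define
$$\phi(x)=|x^1|+\Gamma\sum_{i=2}^n|x^i|,\qquad f(x)=\max\{\phi(x),\ 2L_0\|x\|-L_0R\}.$$
This function is $2L_0$-Lipschitz, and its only stationary point is $0$. It equals $\phi$ on $\mathcal B(0,R/2)$ and $2L_0\|x\|-L_0R$ outside $\mathcal B(0,R)$. It suffices to show that $\{x_k\}$ is bounded and almost surely does not converge to $0$.

Every step satisfies $\ell_k\le\bar\ell:=2\max\{2L_0,\vartheta\}$. When $\|x_k\|$ is large, all gradients on $\mathcal B(x_k,\epsilon_0)$ are close to $2L_0e$, where $e=x_k/\|x_k\|$. As $\|\xi_k\|\le2cL_0$, a nonnull iteration then has $e^T(g_k+\xi_k)\ge(1-c)L_0$ and $\|g_k+\xi_k\|\le4L_0$. Hence
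$$\|x_{k+1}\|^2\le\|x_k\|^2-\tfrac12(1-c)\|x_k\|\ell_k+\bar\ell\,\ell_k\le\|x_k\|^2$$
outside a fixed ball. So the sequence is bounded.

Call iteration $i$ a *push* if $\|x_i\|\le1$, all sampled points lie in the open orthant containing $x_i$, and $\xi_i^1\le-cL_0/2$. The first two conditions give $g_i=\nabla\phi(x_i)$ and $\|g_i\|=L_0\ge\nu_0$, so the iteration is nonnull and $r_i=cL_0$. Each sampled point lies in that orthant with probability at least $2^{-n}$. Therefore, on $\{\|x_i\|\le1\}$, a push has conditional probability at least some constant $p\in(0,1)$.

In a push, the first coordinate of $-(g_i+\xi_i)$ is at least one. By (2.3), with $L=2L_0$,
$$x_{i+1}^1-x_i^1\ge b\min\{1,\Delta_i\},\qquad b:=\min\{1,\ \vartheta/L_0,\ \gamma/(6L_0^2)\}.$$

There are $a>0$ and infinitely many $k$ with $\min\{1,\Delta_k\}\ge a/\ln k$. For such $k$, let $N=\lceil\ln k/(2\ln(1/p))\rceil$, so that $p^N\ge pk^{-1/2}$. The interval $[k/2,k]$ contains $\lfloor k/(2N)\rfloor$ disjoint blocks of $N$ consecutive indices. Call a block *complete* if each of its iterations is a push or has $\|x_i\|>1$. By successive conditioning, the probability that no block is complete is at most
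$$(1-pk^{-1/2})^{\lfloor k/(2N)\rfloor},$$
which tends to zero. So, almost surely, a complete block exists for infinitely many of these $k$.

If $x_k\to0$, every late complete block consists of pushes. Since the tolerances are nonincreasing, the first coordinate grows along such a block by at least $Nba/\ln k\ge ba/(2\ln(1/p))$. This contradicts convergence. □

### 4.2. Summable tolerances with few samples.

The second example shows that the divergence of $\sum\Delta_k$ cannot be omitted from case ii) of Theorem 3.1.

**Proposition 4.2** *Let $m\le n-2$ and $\sum\Delta_k<\infty$. There are a convex polyhedral $f$ with bounded sublevel sets and a point $x_0\in\mathcal D$ such that $\{x_k\}$ almost surely converges to a nonstationary point.*

*Proof.* Let $w_1,\dots,w_n\in\mathbb R^{n-1}$ be the unit vertices of a regular simplex centered at the origin, so that $w_i^Tw_j=-1/(n-1)$ for $i\ne j$. Write $x=(x^1,y)$ and define
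$$f(x)=|x^1|+\Gamma\max_iw_i^Ty,\qquad\Gamma=4(n-1)/\beta.$$
Then $f\ge0$, and $0$ is its only stationary point.

Step 2 combines at most $n-1$ gradients, so some $w_j$ appears in none of them. The inner product of $g_k$ with $(0,w_j)$ is then $-\Gamma/(n-1)$, whence $\|g_k\|\ge4/\beta$. By (2.2), $2\sum\ell_k\le f(x_0)+\sum\Delta_k$.

Choose $x_0\in\mathcal D$ with $|x_0^1|>\Gamma\max_iw_i^Ty_0+\sum\Delta_k$. Then $\sum\ell_k<|x_0^1|$, so the sequence converges to a point other than $0$. □

Call $\{\Delta_k\}$ *admissible* if, for every tame locally Lipschitz $f$ with bounded sublevel sets and every $x_0\in\mathcal D$, almost surely all cluster points are stationary. Theorem 3.1 and the two propositions give the following characterization.

**Corollary 4.1** *Let $n\ge2$ and $H_k=I$, and let $\{\Delta_k\}$ be deterministic, positive and nonincreasing.*

*i) For $m\ge n+1$, the sequence is admissible if and only if $\Delta_k\ln k\to0$.*

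*ii) For $m\le n-2$ and capped radii, it is admissible if and only if $\Delta_k\ln k\to0$ and $\sum\Delta_k=\infty$.*

## 5. Conclusion.

For tame functions with bounded sublevel sets and scalar scaling matrices, nonmonotone gradient sampling converges with tolerances far larger than summable ones. Among nonincreasing deterministic tolerances, in dimension at least two, the exact threshold is $o(1/\ln k)$. Nonsummable tolerances below this threshold, combined with capped radii, also remove the need for $n+1$ samples.

For functions that are not tame, or for general matrices $H_k$, we have proved only the more restrictive Theorem 3.2. We have not determined which prescribed tolerances work in those settings. The results are asymptotic, and we have made no numerical comparison of the variants.
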